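# Two Arms Are the Worst Case: Batched Bandits on Every Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batched bandits whose vector of mean rewards lies in an arbitrary symmetric convex set. Multi-armed, linear, kernel, Lipschitz and Hölder bandits are special cases. On every such set with $n$ arms, we prove that using $M$ batches multiplies the minimax regret by at most $O\big(\sqrt{\log n}\cdot T^{1/(2^{M+1}-2)}\big)$. Apart from $\sqrt{\log n}$, this is the factor for two arms. Hence $\lceil\log\log T\rceil$ batches always come within $O(\sqrt{\log n})$ of the best fully sequential algorithm. For identifying a near-best arm, one batch is enough, at a logarithmic cost in samples and a constant cost in accuracy.

We also prove lower bounds for adaptive grids. They determine the minimax regret of batched multi-armed bandits up to absolute constants, for two arms at every horizon and for $n$ arms at all sufficiently long horizons. If either symmetry or convexity is dropped, polynomially many batches can be necessary.

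## 1 Introduction

Many experiments cannot react to each observation as it arrives. A trial enrolls patients in cohorts, and an online platform retrains its policy on a schedule. The learner then has to work in a few batches, and we want to know what this costs. We consider the following problem.

**Bandits on a Norm Ball.** There are $n\ge2$ arms, a known class $\mathcal F\subseteq[-1,1]^n$, and an unknown instance $f\in\mathcal F$. Pulling arm $i$ returns a sample from $\mathcal N(f(i),1)$. The gap of arm $i$ is $\Delta_f(i)=\max_j f(j)-f(i)$.

We call $\mathcal F$ a *norm ball* if it is closed, convex and symmetric, that is, $\mathcal F=-\mathcal F$. We assume that it contains a non-constant vector. Any assumption that the reward function has norm at most one gives such a class, whatever the norm and the dimension.

**Batched Learning.** An $M$-batch algorithm with horizon $T$ selects integer times $0=\tau_0\le\tau_1\le\dots\le\tau_M=T$. The arms pulled at times $\tau_{r-1}+1,\dots,\tau_r$ may depend only on the rewards up to time $\tau_{r-1}$ and on internal randomness. On a *fixed grid* the times are set in advance. On an *adaptive grid*, $\tau_r$ is chosen at time $\tau_{r-1}$.

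**Regret and Batch Complexity.** The regret of the pulls $I_1,\dots,I_T$ is $\mathbb E\sum_{s\le T}\Delta_f(I_s)$. Let $R(T)$ be the minimax regret over $\mathcal F$ among all sequential algorithms. Let $R_M(T)$ and $R_M^{\rm fix}(T)$ be the minimax regrets with $M$ batches, on adaptive and fixed grids respectively.

About $\log\log T$ batches are known to suffice for nearly optimal regret in multi-armed, linear, Lipschitz and certain kernel bandits. Each of these results has its own algorithm and relies on a formula for the optimal rate in that class. Best arm identification has developed in the same way. Jin, Zhang and Zhou (2025) give one adaptive-grid algorithm for multi-armed bandits and another for linear bandits, and they ask for instance-sensitive batch bounds in further bandit problems. We address the general question behind these works:

> *Are a few batches as good as full adaptivity for every class of reward functions? If not, which property of the class makes them so?*

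### 1.1 Our contributions

We show that symmetry and convexity together are sufficient, and that neither is sufficient alone.

First, we describe the cost of batching by a recursion. For a distribution $p$ on the arms, $\mathbb E_p$ denotes the average over $i\sim p$.

**Definition 1.** For $t\ge0$ and $h\in\mathcal F$, let

$$U_p(t)=\{g\in\mathcal F:\ t\,\mathbb E_p\,g^2\le1\},\qquad W(h,t)=\min_p\ \max_{g\in U_p(t)}\mathbb E_p\,\Delta_{h+g}.$$

Set $\omega(t)=W(0,t)$ and $\bar\omega(t)=\sup_{h\in\mathcal F}W(h,t)$.

For a positive nonincreasing function $\varphi$ and a budget $B>0$, define $t_0=0$ and $t_r=B/\varphi(t_{r-1})$. Let $\Phi_M[\varphi](T)$ be the infimum of the budgets $B$ for which $t_M\ge T$.

The set $U_p(t)$ contains the perturbations that $t$ pulls from $p$ cannot reliably detect. The recursion makes each batch as long as a regret budget $B$ allows. With $L=\log n$ and an absolute constant $C$, we prove for every norm ball that

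$$\tfrac1{128}\,\Phi_M[\omega](T)\ \le\ R_M(T)\ \le\ R^{\rm fix}_M(T)\ \le\ C\,L\,\Phi_M[\bar\omega](T/L).\tag{1}$$

Second, we compare batched and sequential algorithms directly. This is our main result. With $\gamma_M=1/(2-2^{1-M})$, every norm ball satisfies

$$R_M^{\rm fix}(T)\ \le\ C\sqrt{\log n}\;T^{\gamma_M-1/2}\,R(T).\tag{2}$$

The factor $T^{\gamma_M-1/2}$ is at most $2$ once $M\ge\log\log T$. No formula for $R(T)$ is needed. With an adaptive grid, the same algorithm stops earlier on instances with a large gap. We also show that one batch suffices for worst-case identification of a near-best arm.

Third, we construct a convex class and a symmetric class on which sequential algorithms have regret $O(T^{5/6})$, while $T^{\Omega(1)}$ batches are needed to avoid linear regret.

**Examples.** The first three examples are verified in Appendix C.

**Ex. 1** (Multi-armed bandits). Let $\mathcal F=[-1,1]^n$. For $n=2$ and all $M,T$, the minimax regret on either grid is $\Theta(T^{\gamma_M})$. Thus the dependence on $T$ and $M$ in (2) is optimal. For general $n$ and long horizons, it is $\Theta\big((n\log n)^{1-\gamma_M}T^{\gamma_M}\big)$.

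**Ex. 2** (Linear bandits). If $\mathcal F$ lies in a subspace of dimension $d$, then $R^{\rm fix}_M(T)=O\big((d\log n)^{1-\gamma_M}T^{\gamma_M}\big)$. With $\lceil\log\log T\rceil$ batches this is $O(\sqrt{dT\log n})$.

**Ex. 3** (Smooth rewards). Take the Hölder unit ball of any order $s>0$ on $[0,1]^d$, restricted to the grid of mesh $1/(4T)$. Let $\eta=s/(2s+d)$. Then $R_M(T)$ equals $T^{(1-\eta)/(1-\eta^M)}$, up to $\log T$ and constants that depend on $s$ and $d$.

**Ex. 4** (Other norms). Inequality (2) applies to the unit ball of every bounded kernel. It also applies to linear models with an $\ell_1$ or nuclear-norm constraint, on every finite arm set and in any dimension.

**Notations and Conventions.** Logarithms written $\log$ have base $2$, so $L\ge1$. Constants in $O,\Omega,\Theta$ are absolute unless stated otherwise. In particular, they do not depend on $M$. We write $\operatorname{osc}(g)=\max g-\min g$. If $f$ has a unique best arm, $\Delta_2$ is its smallest positive gap.

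## 2 Related work

Doubly logarithmic adaptivity for multi-armed bandits goes back to Cesa-Bianchi et al. (2013). Perchet et al. (2016) found the exponent $\gamma_M$ for two arms, and Gao et al. (2019) extended it to $n$ arms. Their bounds match up to logarithmic factors, and the adaptive-grid lower bound of Gao et al. loses a further factor $M^2$. We use their decomposition by the first long batch and remove this loss. Other classes have been treated separately: linear bandits (Ruan et al., 2021; Ren et al., 2024), kernel bandits (Li and Scarlett, 2022), and Lipschitz bandits (Feng et al., 2022).

For batched best arm identification, see Agarwal et al. (2017), Tao et al. (2019), Jin et al. (2024), Jin, Zhang and Zhou (2025), and Tuynman and Degenne (2025). Most of this work concerns gap-dependent sample complexity, whereas our identification result is a minimax statement. Maiti et al. (2026) study the minimax value of adaptivity in linear bandits. Without noise, it is classical that adaptive information helps little for many problems on symmetric convex classes; see Novak (1996).

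Our quantity $\bar\omega$ is a version of the constrained decision-estimation coefficient of Foster, Golowich and Han (2023), which builds on Foster et al. (2021). Their lower bounds, like ours, obtain a design by running an algorithm on a reference instance. For convex classes, such coefficients are known to control the regret with a logarithmic dependence on $n$ (Foster et al., 2022; Chen et al., 2024). The algorithms behind those bounds update after every pull. Our contribution is to show that on norm balls almost none of this adaptivity is needed.

We borrow three further ideas. The estimator combines the linear estimators of Donoho (1994) with robust averaging over a random design, as in Camilleri et al. (2021). Designs that trade regret against information appear in Wagenmaker et al. (2021). Intersecting confidence sets across confidence levels follows Devroye et al. (2016).

## 3 A Batched Algorithm for Every Norm Ball

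Throughout this section $\mathcal F$ is a norm ball. We need an estimator whose cost does not depend on the dimension of $\mathcal F$.

**Lemma 1.** Fix a distribution $p$, a real $t\ge1$ and an integer $q\ge1$. Let $w(i,j)=\max\{g(i)-g(j):g\in U_p(t)\}$. From $q\lceil 8t\rceil$ pulls drawn independently from $p$, one can compute numbers $D(i,j)$ with the following guarantee. For every $f\in\mathcal F$, with probability at least $1-n^2e^{-q/8}$,

$$|f(i)-f(j)-D(i,j)|\le w(i,j)\qquad\text{for all }i,j.\tag{3}$$

### 3.1 The Algorithm

A natural plan is to keep an estimate $h$ and to sample from the distribution that attains $W(h,t)$. This design measures each arm only to about the accuracy of its estimated gap. If the gaps are known up to an error $a$, the true best arm may appear to have gap $a$. Its accuracy then need not improve, however long the batch is.

**Our approach.** To pass from accuracy $a$ to accuracy $b\ll a$, we compute the design for the *shrunken* instance $(b/a)h$. In that instance every plausible best arm has gap $O(b)$, so the design must compare all of them to accuracy $O(b)$. Its regret per pull is at most $b$ on the shrunken instance, and hence $O(a)$ on the true one. Arms known to be bad remain available, since they may be the cheapest source of information.

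A single confidence level would cost a factor $\log T$. We instead maintain nested sets $V_1\subseteq V_2\subseteq\cdots$. Level $k$ fails with probability about $2^{-k}$ and receives a polynomially small share of the pulls.

---

**Algorithm 1: Shrink and Design**

**Input:** $\mathcal F$, $T$, $M$, and scales $0=s_0\le s_1\le\dots\le s_M$. For $k\ge1$ put

$$s_{r,k}=s_r/k^6,\qquad a_{r,k}=8\,\bar\omega(s_{r,k}),\qquad q_{r,k}=\big\lceil 8\ln\big(n^2\,2^{k+M-r}\big)\big\rceil .$$

1. Set $V_k\leftarrow\mathcal F$ for all $k\ge1$, and $h\leftarrow0$.
2. For $r=1,\dots,M-1$:
   - (a) For each $k$ with $s_{r,k}>1$, let $\lambda_k=\bar\omega(s_{r,k})/a_{r-1,k}$, and let $p_k$ attain $W(\lambda_kh,s_{r,k})$.
   - (b) In one batch, for each such $k$, pull $q_{r,k}\lceil8s_{r,k}\rceil$ arms drawn independently from $p_k$.
   - (c) For each such $k$, apply Lemma 1 with $(p_k,s_{r,k},q_{r,k})$. Remove from $V_1,\dots,V_k$ every vector that violates (3).
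   - (d) Let $h$ be any element of the first nonempty set $V_k$.
3. In the last batch, pull a best arm of $h$.

The algorithm halts as soon as it has made $T$ pulls.

---

We also consider an optional *stopping rule*, which makes the grid adaptive. Let $k_0=\lceil\log 2T\rceil$. After step (d), if $V_{k_0}$ is nonempty and its members have a common best arm, pull that arm until time $T$.

### 3.2 The Analysis

**Theorem 1.** Let $0=t_0\le t_1\le\dots\le t_M$ satisfy $t_M\ge T/L$ and $t_r\,\bar\omega(t_{r-1})\le B$ for all $r$. Select $s_r=t_r/4^{M-r}$. For every $f\in\mathcal F$, Algorithm 1 has the following properties.

1. (Identification) Let $\delta\in(0,1)$. With probability at least $1-\delta$, after each completed batch $r<M$, every best arm of $h$ has gap at most $8\lceil\log(2/\delta)\rceil^3\,\bar\omega(s_r)$.
2. (Regret) It uses at most $M$ batches on a fixed grid, and its regret is $O(LB)$.
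3. (Batch complexity) With the stopping rule, the regret is still $O(LB)$. If $8k_0^3\,\bar\omega(s_r)<\Delta_2$ for some $1\le r<M$, then with probability at least $1-1/T$ it uses at most $r+1$ batches.

Part 2 gives the upper bound in (1). The full proof is in Appendix A.

*Proof Sketch.* After batch $r$, any two members $h',h''$ of $V_k$ satisfy $\Delta_{h'}\le2\Delta_{h''}+a_{r,k}$. Symmetry turns the regret guarantee of a design into a bound on the widths $w(i,j)$, and shrinking makes this bound small enough to continue the induction. Batch $r$ then costs $O(\bar\omega(s_{r-1}))$ per pull in expectation. The inequality $\bar\omega(t/c^2)\le c\,\bar\omega(t)$ makes the costs of the batches geometrically summable. ∎

The next two theorems compare batched algorithms with arbitrary sequential ones. They are proved in Appendix B.

**Theorem 2 (Main theorem).** For every norm ball and all $M,T\ge1$, inequality (2) holds. Moreover, for $T\ge4$ and $M=\lceil\log\log T\rceil$,

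$$\tfrac1{20}\,T\bar\omega(T)\ \le\ R(T)\ \le\ R_M^{\rm fix}(T)\ \le\ C\sqrt{\log n}\;T\bar\omega(T).$$

**Theorem 3.** Suppose that on every $f\in\mathcal F$, a sequential algorithm stops almost surely and returns an arm of gap at most $\varepsilon$ with probability at least $0.8$. Suppose it makes at most $t\ge1$ pulls in expectation on $f=0$. Then one batch of $O(t\log(n/\delta))$ pulls finds an arm of gap at most $4\varepsilon$ with probability at least $1-\delta$, on every $f\in\mathcal F$.

**Remark 1.** Let $T\ge\max\{4,L\}$, $M=\lceil\log\log T\rceil$, and $t_r=(T/L)^{\gamma_M(2-2^{1-r})}$ for $r\ge1$. By (8) in Appendix B, this grid attains the bound of Theorem 2. By part 3 of Theorem 1, the algorithm then uses only $r+1$ batches, with probability at least $1-1/T$, whenever

$$\Delta_2\ \ge\ C\sqrt{L}\,(\log T)^4\;T^{2^{-r-1}}\;R(T)/T .$$

So it needs only a constant number of batches when the gap exceeds $\sqrt L\,R(T)/T$ by a fixed power of $T$.

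**Remark 2.** The feedback enters the proofs only through (4) below, the proof of Lemma 1, and the bound $|f|\le1$. Suppose instead that rewards are linear in a parameter $\theta$ from a compact symmetric convex set. Suppose that pulling arm $i$ reveals $z\sim P_i$ and $\phi_\theta(z)+\mathcal N(0,1)$, where $P_i$ is known and finitely supported, and $\phi_\theta(z)\in[-1,1]$ is linear in $\theta$. Then Theorems 1–4 hold with the same proofs, after replacing $\mathbb E_pg^2$ by $\mathbb E_{i\sim p,\,z\sim P_i}\phi_g(z)^2$. This covers contextual bandits with $n$ policies and a known context distribution.

## 4 Lower Bounds for Adaptive Grids

### 4.1 Norm Balls

**Theorem 4.** For every norm ball and all $M,T\ge1$, we have $R_M(T)\ge\Phi_M[\omega](T)/128$.

**Theorem 5.** Let $\mathcal F=[-1,1]^n$. Suppose that $n=2$, or that $T\ge nL\,(64L)^{2^{M-1}}$. Then both $R_M(T)$ and $R^{\rm fix}_M(T)$ are

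$$\Theta\big((n\log n)^{1-\gamma_M}\,T^{\gamma_M}\big).$$

The full proofs are in Appendix C.

*Proof Sketch.* Run the algorithm on $f=0$ and consider the first batch that overshoots a given threshold. For some $r$, this is batch $r$ with probability at least $2^{-(M-r+1)}$. There is a perturbation $g$ that the earlier batches cannot detect, and batch $r$ is costly under $g$ or under $-g$. We compensate for the small probability by raising the early thresholds geometrically, which costs only an absolute constant. Theorem 5 gains the factor $\log n$ by hiding a single good arm at a random position. ∎

**Remark 3.** Whenever $\bar\omega=O(\omega)$, the two sides of (1) agree up to $O(\log n)$ for every $M$. Adaptive grids then improve the worst-case regret by at most this factor. Theorem 5 shows that $L$ cannot be removed from (1).

### 4.2 Other Classes

**Theorem 6.** There is a constant $c>0$ such that for all large $T$ there are a convex class and a symmetric class, both with $\log n=O(T^{1/10})$, for which

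$$R(T)=O(T^{5/6}),\qquad R_M(T)\ge T/4\quad\text{for all }M\le c\,T^{1/10}/\log T .$$

Thus (2) fails if either hypothesis is removed. The proof, in Appendix D, hides a path in a binary tree. A related phenomenon is known for convex optimization, where the function class is convex but not symmetric and $\tilde\Omega(\sqrt d)$ rounds are needed (Bubeck et al., 2019).

## 5 Conclusion and Future Work

On every norm ball, $M$ batches cost at most $O(\sqrt{\log n})$ times the factor they cost with two arms. The familiar $\log\log T$ bounds therefore follow from symmetry and convexity alone.

Three questions remain open. When $\bar\omega$ is much larger than $\omega$, inequality (1) does not determine $R_M(T)$ for every $M$. We do not know how many batches are needed in general to remove the factor $\sqrt{\log n}$. Finally, we have made no claim about running time, and an efficient implementation for implicitly given arm sets would be useful.

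## A Proof of Theorem 1

The minimum in Definition 1 is attained. Indeed, if $p_m\to p$ and $g\in U_p(t)$, then for each $\epsilon\in(0,1)$ we have $(1-\epsilon)g\in U_{p_m}(t)$ for all large $m$. So the objective is lower semicontinuous in $p$.

**Lemma 2.**

(a) If $p$ attains $W(h,t)$, then $\mathbb E_p\Delta_h\le W(h,t)$. Moreover, for all $g\in U_p(t)$ and all $i,j$,

$$g(i)-g(j)\le\Delta_h(i)+\Delta_h(j)+2W(h,t).$$

In particular, every gap of every $f\in\mathcal F$ is at most $2\omega(0)$.

(b) Each $\varphi\in\{\omega,\bar\omega\}$ is positive, nonincreasing, and constant on $[0,1]$. It satisfies $\varphi(t/c^2)\le c\,\varphi(t)$ for all $c\ge1$.

*Proof.* (a) Taking $g=0$ gives the first claim. Since $\pm g\in U_p(t)$,

$$\begin{aligned}2W(h,t)&\ge\max(h+g)+\max(h-g)-2\mathbb E_ph\\&\ge h(i)+g(i)+h(j)-g(j)-2\max h .\end{aligned}$$

For the last claim, take $h=0$ and $t=0$.

(b) The sets $U_p(t)$ decrease with $t$, and they equal $\mathcal F$ for $t\le1$. If $g\in U_p(t/c^2)$, then $g/c\in U_p(t)$ and $\Delta_{h+g}=c\,\Delta_{h/c+g/c}$. Hence $W(h,t/c^2)\le c\,W(h/c,t)$. Finally, $\omega(0)>0$ by (a), and the scaling inequality gives positivity for all $t$. ∎

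*Proof of Lemma 1.* Fix $i,j$, and write $\|v\|_p^2=\mathbb E_pv^2$ for functions $v$ on the support of $p$. Let

$$\Psi(g,v)=g(i)-g(j)-\mathbb E_p[vg]+\|v\|_p/\sqrt t .$$

By Cauchy–Schwarz, $\inf_v\Psi(g,v)$ equals $g(i)-g(j)$ if $t\|g\|_p^2\le1$, and it is $-\infty$ otherwise. The function $\Psi$ is continuous, affine in $g$ and convex in $v$, and $\mathcal F$ is compact and convex. The minimax theorem therefore gives

$$w(i,j)=\inf_v\max_{g\in\mathcal F}\Psi(g,v).$$

The infimum is attained, because the maximum is at least $\|v\|_p/\sqrt t$. Fix a minimizer $v$. By symmetry of $\mathcal F$, we have $w(i,j)=\beta+\sigma$, where

$$\beta=\max_{g\in\mathcal F}\big|g(i)-g(j)-\mathbb E_p[vg]\big|,\qquad\sigma=\|v\|_p/\sqrt t .$$

For a pull $I\sim p$ with reward $Y$, the variable $v(I)Y$ has mean $\mathbb E_p[vf]$. Its second moment is at most $2\|v\|_p^2=2t\sigma^2$. By Chebyshev's inequality, an average of $\lceil8t\rceil$ copies is within $\sigma$ of its mean with probability at least $3/4$.

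Let $D(i,j)$ be a median of $q$ such averages. By Hoeffding's inequality, it is within $\sigma$ of $\mathbb E_p[vf]$ except with probability $e^{-q/8}$. In that case it is within $\beta+\sigma$ of $f(i)-f(j)$. A union bound over pairs finishes the proof. ∎

In the rest of this appendix we let the first $M-1$ batches run to completion, even past time $T$. This can only increase the regret.

### A.1 Proof of Identification of Theorem 1

Call a set $V\subseteq\mathcal F$ *$a$-tight* if $\Delta_{h'}(j)\le2\Delta_{h''}(j)+a$ for all $h',h''\in V$ and all arms $j$.

The sets $V_k$ are nested, and $V_k=\mathcal F$ for large $k$. Hence step (d) is well defined, and $h$ belongs to every nonempty $V_k$.

**Lemma 3.** For every outcome of the rewards and all $k\ge1$ and $0\le r<M$, the set $V_k$ is $a_{r,k}$-tight after batch $r$.

*Proof.* We use induction on $r$. If $s_{r,k}\le1$, then $a_{r,k}=8\bar\omega(0)$ exceeds every gap, by Lemma 2. This includes the case $r=0$.

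Otherwise write $a=a_{r-1,k}$, $b=\bar\omega(s_{r,k})$ and $\lambda=b/a$. Since the scales are nondecreasing, $\lambda\le1/8$. Let $h$ be the estimate used in batch $r$. Lemma 2(a), applied to $\lambda h$, bounds the widths at level $k$:

$$w(i,j)\le\lambda\Delta_h(i)+\lambda\Delta_h(j)+2b .$$

Let $h',h''$ lie in the updated set $V_k$. Then $h,h',h''$ all lie in the previous set $V_k$, which is $a$-tight. Let $i$ be a best arm of $h'$, and let $j$ be any arm. Tightness gives

$$\Delta_h(i)\le a,\qquad\Delta_h(j)\le2\Delta_{h''}(j)+a .$$

Both $h'$ and $h''$ satisfy (3). Therefore

$$\begin{aligned}\Delta_{h'}(j)=h'(i)-h'(j)&\le h''(i)-h''(j)+2w(i,j)\\&\le(1+4\lambda)\Delta_{h''}(j)+4\lambda a+4b\\&\le2\Delta_{h''}(j)+8b .\end{aligned}$$

Since $8b=a_{r,k}$, the induction is complete. ∎

Let $K\ge1$ be the smallest integer such that $f$ satisfies (3) at all levels $k\ge K$ in all batches. Given the past, level $k$ of batch $r$ fails with probability at most $2^{-k-(M-r)}$. Summing over batches and levels gives

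$$\mathbb P(K>k)\le2^{1-k},\qquad\text{and hence}\qquad\mathbb E K^3=O(1).$$

At all times $f\in V_K$, and so also $h\in V_K$. By Lemmas 2 and 3, the estimate after batch $r$ satisfies

$$\Delta_f\le2\Delta_h+8K^3\,\bar\omega(s_r).\tag{$*$}$$

With probability at least $1-\delta$ we have $K\le\lceil\log(2/\delta)\rceil$. Applying $(*)$ at a best arm of $h$ proves part 1. ∎

### A.2 Proof of Regret of Theorem 1

The batch sizes are deterministic, so the grid is fixed. Consider a pull at level $k$ of batch $r<M$. By Lemma 2(a), $\mathbb E_{p_k}\Delta_{\lambda_kh}\le\bar\omega(s_{r,k})$. Dividing by $\lambda_k$ gives

$$\mathbb E_{p_k}\Delta_h\le a_{r-1,k}\le8k^3\,\bar\omega(s_{r-1}).$$

Inequality $(*)$ holds for every outcome, so we may take its expectation at the pulled arm. The pull has expected regret $O(k^3\,\bar\omega(s_{r-1}))$.

The number of such pulls is at most

$$9q_{r,k}s_rk^{-6}=O\big(L(M-r+1)\,s_r\,k^{-5}\big).$$

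Summing over $k$, batch $r$ has regret $O\big(L(M-r+1)\,s_r\,\bar\omega(s_{r-1})\big)$. The last batch obeys the same bound, by $(*)$ and $T\le Ls_M$.

By Lemma 2(b),

$$s_r\,\bar\omega(s_{r-1})\le4^{-(M-r)}\,2^{M-r+1}\,t_r\,\bar\omega(t_{r-1})\le2^{1-(M-r)}B .$$

The total regret is therefore $O(LB)\sum_{m\ge0}(m+1)2^{-m}=O(LB)$. ∎

### A.3 Proof of Batch Complexity of Theorem 1

Couple the runs with and without the stopping rule. With probability at least $1-1/T$ we have $K\le k_0$. On this event $f\in V_{k_0}$ throughout, so the rule can commit only to a best arm of $f$. Since all gaps are at most $2\bar\omega(0)$, the rule adds at most $2\bar\omega(0)$ to the regret.

We claim that $\bar\omega(0)\le LB$. This is clear if $B\ge\bar\omega(0)$. Otherwise, induction gives $t_r\le B/\bar\omega(0)<1$ for all $r$, because $\bar\omega$ is constant on $[0,1]$. The claim then follows from $t_M\ge T/L$.

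Finally, suppose $K\le k_0$ and $8k_0^3\,\bar\omega(s_r)<\Delta_2$. By Lemma 3, after batch $r$ every best arm of every member of $V_{k_0}$ has true gap less than $\Delta_2$. It is therefore the best arm of $f$, and the rule commits. ∎

## B Proofs of Theorems 2 and 3

We use the standard change of measure. Let $\sigma$ be an almost surely finite stopping time, and let $N_i$ count the pulls of arm $i$ up to time $\sigma$. If $Z\in[0,1]$ is determined by the history at time $\sigma$, including the internal randomness, then

$$|\mathbb E_fZ-\mathbb E_{f+g}Z|\le\tfrac12\Big(\sum_i\mathbb E_f[N_i]\,g(i)^2\Big)^{1/2}.\tag{4}$$

Here $\mathbb E_f$ is expectation on instance $f$. This is Lemma 1 of Kaufmann et al. (2016) combined with Pinsker's inequality. We also use the identity

$$\Delta_g(i)+\Delta_{-g}(i)=\operatorname{osc}(g)\qquad\text{for every arm }i.\tag{5}$$

### B.1 Proof of Theorem 2

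**Lemma 4.** For every integer $T\ge1$, we have $\bar\omega(T)\le20R(T)/T$.

*Proof.* Fix $\rho>R(T)/T$ and a sequential algorithm with worst-case regret at most $\rho T$. Fix $h\in\mathcal F$. Run the algorithm on $h/2$, and let $p(i)$ be the expected fraction of its pulls spent on arm $i$. Then $\mathbb E_p\Delta_h\le2\rho$.

Let $g\in U_p(T)$. By symmetry and convexity, both instances $(h\pm g)/2$ belong to $\mathcal F$. Let $p_\pm$ be the expected fractions of pulls on these instances. By (4), each of them is within $1/4$ of $p$ in total variation.

Since $\mathbb E_{p_\pm}\Delta_{h\pm g}\le2\rho$, Markov's inequality gives $p_\pm(\Delta_{h\pm g}>8\rho)<1/4$. Thus $p(\Delta_{h\pm g}>8\rho)<1/2$ for each sign. So some arm $k$ has gap at most $8\rho$ under both $h+g$ and $h-g$. Consequently

$$\max(h+g)+\max(h-g)\le2h(k)+16\rho\le2\max h+16\rho .$$

It follows that

$$\mathbb E_p\Delta_{h+g}\le\mathbb E_p\Delta_{h+g}+\mathbb E_p\Delta_{h-g}\le2\mathbb E_p\Delta_h+16\rho\le20\rho .$$

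Hence $W(h,T)\le20\rho$ for every $h\in\mathcal F$. ∎

We record some properties of the recursion in Definition 1, each of which follows by induction on $r$. The sequence $(t_r)$ is nondecreasing. It dominates any nonnegative sequence with $t'_0=0$ and $t'_r\,\varphi(t'_{r-1})\le B$. The value $\Phi_M[\varphi](x)$ depends only on the restriction of $\varphi$ to $[0,x)$, and it is monotone in $\varphi$.

Now let $\varphi(t)=A\min\{1,(N/t)^\eta\}$ with $0<\eta<1$. For $B\ge AN$, the recursion gives

$$t_r/N=(B/(AN))^{1+\eta+\dots+\eta^{r-1}}.\tag{6}$$

For $B<AN$, it gives $t_r=B/A$ for all $r\ge1$. Therefore

$$\Phi_M[\varphi](x)\le AN\,(x/N)^{(1-\eta)/(1-\eta^M)},\qquad\text{with equality if }x\ge N.\tag{7}$$

When $\eta=1/2$, the exponent in (7) is $\gamma_M$.

*Proof of Theorem 2.* Put $A=\sqrt T\,\bar\omega(T)$. By Lemma 2(b),

$$\bar\omega(t)\le A\min\{1,t^{-1/2}\}\qquad\text{for }0\le t\le T.\tag{8}$$

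Theorem 1 and (7) give

$$R^{\rm fix}_M(T)=O\big(LA\,(T/L)^{\gamma_M}\big)=O\big(\sqrt L\;T^{\gamma_M-1/2}\cdot T\bar\omega(T)\big),$$

where we used $\gamma_M\ge1/2$. Lemma 4 turns this into (2).

Finally, $\gamma_M-1/2=1/(2^{M+1}-2)\le2^{-M}$. Hence $T^{\gamma_M-1/2}\le2$ when $2^M\ge\log T$. ∎

### B.2 Proof of Theorem 3

Choose a distribution $p$ such that $t\,p(i)$ is at least the expected number of pulls of arm $i$ on $f=0$. Let $g\in U_p(4t)$. By (4), the output on $f=0$ is $\varepsilon$-optimal for $g$ with probability at least $0.8-0.25>1/2$. The same holds for $-g$. Some arm is therefore $\varepsilon$-optimal for both, and (5) gives $\operatorname{osc}(g)\le2\varepsilon$.

Apply Lemma 1 with $p$, $4t$ and $q=\lceil8\ln(n^2/\delta)\rceil$. With probability at least $1-\delta$, all estimates $D(i,j)$ have error at most $2\varepsilon$. On this event, $\max_iD(i,j)$ is within $2\varepsilon$ of $\Delta_f(j)$ for every $j$. An arm $j$ that minimizes $\max_iD(i,j)$ thus has gap at most $4\varepsilon$. ∎

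## C Proofs of Theorems 4 and 5

Fix an $M$-batch algorithm with an adaptive grid. Let $\mathbb P_0$ be its law on $f=0$. Put $\pi_r=2^{-(M-r+1)}$, so that $\sum_{r=1}^M\pi_r<1$.

### C.1 Proof of Theorem 4

**Lemma 5.** Let $x\ge0$ and $y>0$. If the event $E=\{\tau_{r-1}\le x,\ \tau_r\ge y\}$ has $\mathbb P_0(E)\ge\pi>0$, then the worst-case regret is at least $\pi^2y\,\omega(x)/8$.

*Proof.* Let $\sigma=\min\{\tau_{r-1},\lfloor x\rfloor\}$. Choose a distribution $p$ with $x\,p(i)\ge\mathbb E_0N_i$ for all $i$, where $N_i$ counts pulls up to time $\sigma$. By the definition of $\omega$, some $g\in U_p(x)$ has

$$\operatorname{osc}(g)\ge\mathbb E_p\Delta_g\ge\omega(x).$$

Put $m=\lceil y\rceil$ and

$$Z_\pm=\frac{\mathbf 1_E}{m\operatorname{osc}(g)}\sum_{s\le m}\Delta_{\pm g}(I_s)\in[0,1].$$

The event $E$ is determined at time $\sigma$. On $E$, the first $m$ arms have also been chosen by that time. So (4) applies to $Z_\pm$. By (5), $Z_++Z_-=\mathbf 1_E$.

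Take $c=\pi/2$. Then

$$\mathbb E_{cg}Z_++\mathbb E_{-cg}Z_-\ \ge\ \pi-2\cdot\tfrac c2\ =\ \tfrac\pi2 .$$

On one of the instances $\pm cg$, the regret is thus at least $(\pi/4)\,m\,c\operatorname{osc}(g)\ge\pi^2y\,\omega(x)/8$. ∎

*Proof of Theorem 4.* Let $\rho$ be any number strictly larger than the worst-case regret of the algorithm. Define

$$x_0=0,\qquad x_r=\frac{8\rho}{\pi_r^2\,\omega(x_{r-1})}.$$

Suppose $x_M<T$. Since $\tau_0\le x_0$ and $\tau_M>x_M$, one of the events $\{\tau_{r-1}\le x_{r-1},\ \tau_r>x_r\}$ always occurs. For some $r$, this event has probability at least $\pi_r$. Lemma 5 then gives regret at least $\rho$, a contradiction. Hence $x_M\ge T$.

Put $t'_r=x_r/16^{M-r}$. Then $t'_M\ge T$, and Lemma 2(b) gives

$$t'_r\,\omega(t'_{r-1})\le16^{-(M-r)}\,4^{M-r+1}\,x_r\,\omega(x_{r-1})=128\rho .$$

Therefore $\Phi_M[\omega](T)\le128\rho$. ∎

### C.2 Verification of the Examples

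**Lemma 6.** Fix $t\ge0$ and $u>0$. Suppose every nonempty set $S$ of arms supports a distribution $p$ such that $|g|\le u$ on $S$ for all $g\in U_p(t)$. Then $\bar\omega(t)\le20u$.

*Proof.* Fix $h\in\mathcal F$. For $k\ge0$, let $p_k$ be the assumed distribution on $S_k=\{i:\Delta_h(i)\le2^{k+2}u\}$. Let $p=\frac23\sum_{k\ge0}3^{-k}p_k$. Then $\mathbb E_p\Delta_h\le8u$.

If $g\in U_p(t)$, then $g/2^{k+1}\in U_{p_k}(t)$, so $|g|\le2^{k+1}u$ on $S_k$. Using for each arm the first set $S_k$ that contains it, we get $|g|\le\max\{\Delta_h,2u\}$. Hence $\Delta_{h+g}\le2\Delta_h+4u$, and $\mathbb E_p\Delta_{h+g}\le20u$. ∎

We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) in the following form. For any space of functions of dimension at most $d$ on a finite set $S$, there is a distribution $p$ on $S$ such that $\max_S|g|\le(d\,\mathbb E_pg^2)^{1/2}$ for all $g$ in the space.

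*Multi-armed and linear bandits.* This theorem and Lemma 6 give $\bar\omega(t)\le20\min\{1,\sqrt{d/t}\}$. By (1) and (7), this proves Ex. 2. Taking $d=n$ proves the upper bounds in Ex. 1 and Theorem 5.

For $\mathcal F=[-1,1]^n$ and any $p$, some arm $i$ has $p(i)\le1/n$. Then $\min\{1,\sqrt{n/t}\}\,e_i\in U_p(t)$, where $e_i$ is the $i$-th unit vector. By Lemma 2(a),

$$\omega(t)\ge\tfrac12\min\{1,\sqrt{n/t}\}.\tag{9}$$

*Smooth rewards.* Constants here may depend on $s$ and $d$. For $1\le t\le T$, divide $[0,1]^d$ into $m^d$ equal cubes, where $m=\lceil t^{1/(2s+d)}\rceil$. On each cube, every $g\in\mathcal F$ is within $O(m^{-s})$ of a polynomial of degree less than $s$.

Given $S$, take a Kiefer–Wolfowitz design for these polynomials on each nonempty intersection of $S$ with a cube. Let $p$ be the average of these designs. Every $g\in U_p(t)$ then satisfies

$$\max_S|g|=O\big(m^{-s}+\sqrt{m^d/t}\big)=O(t^{-\eta}).$$

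Lemma 6 gives $\bar\omega(t)=O(t^{-\eta})$.

Conversely, any $p$ gives mass at most $m^{-d}$ to the interior of some cube. For a small constant $c$, a smooth bump of height $cm^{-s}$ supported there lies in $U_p(t)$. Its oscillation on the grid is $\Omega(m^{-s})$. Hence $\omega(t)=\Omega(t^{-\eta})$. Since $L=O(\log(2T))$, Ex. 3 follows from (1) and (7).

### C.3 Proof of Theorem 5

Only the lower bound remains. For $n=2$, it follows from Theorem 4, (7) and (9). For general $n$ we strengthen Lemma 5.

**Lemma 7.** Let $\mathcal F=[-1,1]^n$ and $r\ge2$. Let $x'\ge0$, $x\ge\max\{Lx',nL\}$ and $y>0$. Suppose the event

$$E=\{\tau_{r-2}\le x',\ \tau_{r-1}\le x,\ \tau_r\ge y\}$$

has $\mathbb P_0(E)\ge\pi>0$. Then the worst-case regret is $\Omega\big(\pi^3y\sqrt{nL/x}\big)$.

*Proof.* If $n$ is below a large absolute constant, or if $\pi\le n^{-1/2}$, then $\pi\sqrt L=O(1)$. In this case the claim follows from Lemma 5 and (9).

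Assume otherwise, and put $\epsilon=\sqrt{nL/x}/100$. We compare $\mathbb P_0$ with the laws $\mathbb P_i$ on the instances $\epsilon e_i$. Under $\mathbb P_0$, draw the successive rewards $\xi_{i,1},\xi_{i,2},\dots$ of each arm in advance. After $m$ pulls of arm $i$, the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ is

$$\Lambda_i(m)=\exp\Big(\epsilon\sum_{s\le m}\xi_{i,s}-m\epsilon^2/2\Big).$$

*The first $r-2$ batches.* Call arm $i$ *steady* if $\Lambda_i(m)\ge1/e$ for all $m\le8x'/n$. Since $8\epsilon^2x'/n\le10^{-3}$, Kolmogorov's maximal inequality shows that each arm is steady with probability at least $0.99$. These events are independent. So at least $3n/4$ arms are steady, except with probability $O(1/n)$.

Let $J$ be the set of arms whose likelihood ratio at time $\tau_{r-2}$ is at least $1/e$ and which receive at most $8x/n$ pulls in batch $r-1$. This set is determined at time $\tau_{r-2}$.

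On $E$, at most $n/8$ arms have more than $8x'/n$ pulls by time $\tau_{r-2}$. Likewise, at most $n/8$ arms have more than $8x/n$ pulls in batch $r-1$. Hence $|J|\ge n/2$ on $E$, except with probability $O(1/n)$.

*Batch $r-1$.* Let $Y_i$ be the factor that this batch contributes to the likelihood ratio of arm $i$. Given the history at time $\tau_{r-2}$, the variables $Y_i$ for $i\in J$ are independent. They have mean $1$ and second moment at most $\exp(8\epsilon^2x/n)\le n^{0.01}$.

Since $\min\{Y,\sqrt n\}\ge Y-Y^2/\sqrt n$, each variable $\min\{Y_i,\sqrt n\}$ has mean at least $0.9$. When $|J|\ge n/2$, Chebyshev's inequality gives

$$\sum_{i\in J}\min\{Y_i,\sqrt n\}\ge0.4n\tag{10}$$

except with conditional probability $O(n^{-0.99})$. So $E$ and (10) hold together with probability at least $\pi/2$.

*Batch $r$.* Let $G_i$ be the event that $E$ holds and arm $i$ receives at most half of the first $\lceil y\rceil$ pulls. It is determined at time $\tau_{r-1}$. On $E$, it holds for all arms but at most one. Changing measure at time $\tau_{r-1}$ gives

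$$\sum_i\mathbb P_i(G_i)\ \ge\ \frac\pi2\cdot\frac{0.4n-\sqrt n}{e}\ \ge\ \frac{\pi n}{20}.$$

Some instance $\epsilon e_i$ therefore has regret at least $(\pi/20)\,\epsilon y/2$. ∎

*Proof of Theorem 5.* Put $N=nL$ and $z=(T/N)^{\gamma_M}$. Define $x_0=0$ and

$$x_r=64^{M-r}\,N\,z^{2-2^{1-r}}\qquad(1\le r\le M).$$

Then $x_M=T$, and $x_r\ge N$ for $r\ge1$. For $2\le r\le M-1$, the assumption on $T$ gives

$$x_r/x_{r-1}=z^{2^{1-r}}/64\ge(T/N)^{2/(2^M-1)}/64\ge L .$$

There is always a first index $r\ge1$ with $\tau_r\ge x_r$. For some $r$, this index equals $r$ with $\mathbb P_0$-probability at least $\pi_r$.

If $r=1$, Lemma 5 gives regret $\Omega(\pi_1^2x_1)=\Omega(Nz)$. If $r\ge2$, apply Lemma 7 with $(x',x,y)=(x_{r-2},x_{r-1},x_r)$. The regret is at least a constant times

$$\pi_r^3\,x_r\sqrt{N/x_{r-1}}=Nz/64 .$$

Since $Nz=(nL)^{1-\gamma_M}T^{\gamma_M}$, the proof is complete. ∎

## D Proof of Theorem 6

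Let $H=\lfloor T^{1/10}\rfloor$. The arms are the binary strings of length at most $H$, viewed as the nodes of a binary tree. Thus $\log n\le H+1$. For $y\in\{0,1\}^H$, let $f_y(u)=|u|/H$ if $u$ is a prefix of $y$, and $f_y(u)=0$ otherwise.

Let $\mathcal G$ be the convex hull of the functions $f_y$, and let $\mathcal G'=\{cf:|c|\le1,\ f\in\mathcal G\}$. The class $\mathcal G$ is convex, and $\mathcal G'\supseteq\mathcal G$ is symmetric. It suffices to prove the sequential upper bound for $\mathcal G'$ and the batched lower bound for the functions $f_y$.

### D.1 Proof of the Sequential Bound

Each $f\in\mathcal G'$ has the form $f(u)=c\,\mu(u)\,|u|/H$. Here $\mu(u)$ is the mass below $u$ of some probability distribution on the leaves. Let $\epsilon=T^{-1/6}$.

To *expand* a node, pull each child $u$ for $O(H^2\epsilon^{-2}\log T)$ rounds. This estimates $c\mu(u)$ within $\epsilon$, except with probability $T^{-2}$. The algorithm expands the root, and then every non-leaf node whose estimate is at least $2\epsilon$. Afterwards it commits to the node with the highest estimated reward, counting the root at its known reward $0$.

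With probability at least $1-1/T$, all estimates are accurate. On this event each expanded non-root node has $\mu(u)\ge\epsilon$, so at most $1/\epsilon$ nodes are expanded at each depth. The exploration takes $O(H^3\epsilon^{-3}\log T)=O(T^{4/5}\log T)$ pulls.

A non-root node that was never estimated has an ancestor with $c\mu<3\epsilon$, so its reward is at most $3\epsilon$. The chosen arm therefore has gap at most $5\epsilon$. The total regret is $O(T^{5/6})$.

### D.2 Proof of the Batched Bound

Let $k=\lceil\log4T\rceil$ and $M\le H/(2k)$. Draw $y$ uniformly at random. Consider an auxiliary run, with the same noise and internal randomness as the real run on $f_y$. In batch $r$ of the auxiliary run, the mean rewards agree with $f_y$ at depth at most $rk$ and are zero at greater depth.

In the auxiliary run, the length and the arms of batch $r$ depend on $y$ only through its first $(r-1)k$ bits. Given these bits and the history, each pull in batch $r$ is a prefix of $y$ of length greater than $rk$ with probability at most $2^{-k}$. There are $T$ pulls in total. So with probability at least $3/4$, no such pull occurs.

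On this event the two runs coincide, and every pull has mean reward at most $Mk/H\le1/2$. The best arm has mean $1$. The expected regret, averaged over $y$, is therefore at least $3T/8\ge T/4$. ∎
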